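\documentclass[10pt]{article}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\T{\mathbb{T}}
\def\eps{\varepsilon}
\def\del{\partial}
\def\HS{\mathrm{HS}}
\def\cR{\mathcal{R}}
\def\cF{\mathcal{F}}
\def\cC{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}

\title{Optimal partial lining of a long planar duct:\\ the sharp high-frequency exponent of the broadband energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Magoul\`es, Menoux and Rozanova-Pierrat asked whether a small quantity of well-placed porous material can absorb noise as well as a fully covered wall. We answer this question for the Helmholtz equation in a planar rectangular duct of height $1$ and length at least $K^{5/4}$, on the range of wave numbers $[K,2K]$ with $K$ large. One long wall carries a Dirichlet condition. The other is partly lined with a material whose Robin coefficient has modulus and dissipative part of order $K$. The cost is the energy of a point source, averaged over its position and integrated over the range. For every covered fraction $\beta$ between $1/K$ and a fixed $\beta_0<1$, the infimum of the cost over all distributions is of order $1/\beta+K^{1/4}$, up to a factor $K^\eps$ in the upper bound. The fully covered wall costs at least a constant times $K$. The lower bound rests on a causality estimate for grazing waves, valid for arbitrary measurable linings, and the upper bound on a multiscale construction. In the unit square we prove the upper bound $K^{(1+\beta)/2+\eps}$ for each fixed $\beta\in\,]0,1[$, which also improves on full coverage by a power of $K$.
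\end{abstract}

\section{Introduction}

We consider the placement of a prescribed quantity of porous material along one wall of a duct, when the noise covers an octave of high frequencies. The unknown is the characteristic function $\chi$ of the covered part of the wall. It enters the Helmholtz problem through the Robin condition $\del_nu+\alpha\chi u=0$. The setting is the following.
\begin{enumerate}
\item[(a)] The domain is $\Omega=\,]0,W[\,\times\,]0,1[$ with $W\ge1$. The wall to be lined is $\Gamma=\{y=0\}$. The opposite wall $\Gamma_{Dir}$ carries a Dirichlet condition, and the two ends $\Gamma_{Neu}$ a Neumann condition.
\item[(b)] The wave number $k$ ranges over $I=[K,2K]$, with $K$ large. The coefficient $\alpha$ is continuous on $I$ and, for a fixed $c_\alpha\ge1$,
\begin{equation}\label{EqAlpha}
K/c_\alpha\le-\Im\alpha(k)\le|\alpha(k)|\le c_\alpha K .
\end{equation}
This holds for $\alpha(k)=-ik/z_0$ with any fixed specific impedance $z_0$ such that $\Re z_0>0$.
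\item[(c)] The cost $\hat J(\chi)$ is the energy $\int_\Omega|u|^2$ of a unit point source, averaged over the position of the source and integrated over $I$. Equivalently, the source is a spatial white noise.
\end{enumerate}

Porous materials are expensive, and Magoul\`es, Menoux and Rozanova-Pierrat~\cite{MMR} asked whether a small quantity of them, suitably distributed, can perform at least as well as a complete lining. They proved that the relaxed optimization problem has a solution on a large class of rough domains. For a square with the boundary conditions (a) and a Gaussian boundary source, they found numerically that a half covered wall does about $30\%$ better than a fully covered one. The existence theorem was extended to a convected model in~\cite{ALPR}, and the structure of optimal real Robin coefficients is studied in~\cite{MP}. In duct acoustics it is classical that the attenuation is not monotone in the admittance~\cite{CREMER}, and liners made of a few segments have long been computed and compared with uniform ones~\cite{LZ,BAUMEISTER}. The slow decay of waves that graze a uniformly damped wall is quantified in~\cite{WANG}. We know of no earlier result that gives the high-frequency order of the optimum over all distributions.

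Our main result, Theorem~\ref{ThMain}, gives this order in a long duct. If $W\ge K^{5/4}$ and the covered fraction satisfies $1/K\le\beta\le\beta_0<1$, then
\[
c\Big(\frac1\beta+K^{1/4}\Big)\le\inf_\chi\hat J(\chi)\le C_\eps K^\eps\Big(\frac1\beta+K^{1/4}\Big),\qquad\text{whereas}\quad \hat J(1)\ge cK .
\]
Thus a vanishing fraction $K^{-1/4}$ of the material divides the energy of the fully lined duct by at least $K^{3/4-o(1)}$, and no larger fraction lowers the exponent. Dilution alone does not explain the gain: every homogeneous mixture $\chi\equiv\beta\ge1/K$ costs at least $cK^{1/2}$.

The exponent $1/4$ comes from a conflict between two families of waves. Let $G$ be the mean length of wall that one has to travel in order to pass a unit quantity of absorber. Oblique waves contribute at least a constant times $G$ to the energy. Grazing waves see the absorber as an almost Dirichlet wall, and closely spaced absorbers keep them away from the boundary. We prove that they contribute at least a constant times $K^{1/4}$ as soon as $G\le K^{1/4}$. The difficulty is that an arbitrary lining may scatter grazing waves resonantly into other modes. We overcome it by passing to imaginary frequencies, where the problem preserves positivity, and returning by the Phragm\'en--Lindel\"of principle.

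Several classical ideas are used. The term $1/\beta$ is a form of Sabine's law~\cite{SABINE}. Analyticity in the frequency underlies Rozanov's bound for absorbing layers~\cite{ROZANOV}, which concerns a different quantity. We also use Agmon's weights~\cite{AGMON}, the passage from resolvent inequalities to integrated estimates in the spirit of~\cite{KATO,BZ}, and test functions with one-sided spectrum as in Szeg\H{o}'s theorem~\cite{GARNETT}.

The paper is organized as follows. Section~\ref{SecWP} presents the model and three basic lemmas. Section~\ref{SecParam} states Theorem~\ref{ThMain}, proves its lower bounds in Subsections~\ref{SubGaps} and~\ref{SubCausal}, and proves its upper bound in Subsections~\ref{SubTotal}--\ref{SubAbs}. Section~\ref{SecSquare} treats the square of~\cite{MMR}, for which we obtain a power gain over full coverage but no matching lower bound.

\section{Model and its well-posedness properties}\label{SecWP}

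For a measurable $\chi:[0,W]\to[0,1]$, not a.e.\ zero, we consider
\begin{equation}\label{EqHelm}
\left\{\begin{array}{l}
-(\Delta+k^2)u=f\ \text{ in }\Omega,\\[2pt]
\del_nu=0\ \text{ on }\Gamma_{Neu},\qquad u=0\ \text{ on }\Gamma_{Dir},\qquad \del_nu+\alpha(k)\chi u=0\ \text{ on }\Gamma .
\end{array}\right.
\end{equation}
A weak solution is an element $u$ of $\mathcal H=\{u\in H^1(\Omega)\,|\,u=0\text{ on }\Gamma_{Dir}\}$ such that
\begin{equation}\label{EqVF}
\forall w\in\mathcal H\qquad(\nabla u,\nabla w)-k^2(u,w)+\alpha\int_\Gamma\chi u\bar w=(f,w).
\end{equation}
Norms and inner products without an index are those of $L^2$, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. The constants in $\lesssim$ and $\asymp$ may depend on $c_\alpha$, but not on $K$, $W$ or $\chi$. We always assume $K$ large. Taking $w=u$ gives
\begin{equation}\label{EqEnergy}
|\Im\alpha|\int_\Gamma\chi|u|^2=\Im(u,f).
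\end{equation}

\begin{lemma}\label{LemWP}
Problem~\eqref{EqHelm} has a unique solution $u=R(k,\chi)f$ for each $f\in L^2(\Omega)$. The operator $R(k,\chi)$ is Hilbert--Schmidt on $L^2(\Omega)$. If $k_j\to k$ in $I$ and $\chi_j\stackrel{*}{\rightharpoonup}\chi\ne0$, then $R(k_j,\chi_j)\to R(k,\chi)$ in the Hilbert--Schmidt norm.
\end{lemma}
\begin{proof}
If $f=0$, then $\chi u=0$ on $\Gamma$ by~\eqref{EqEnergy}. So $u$ solves the problem with $\chi=0$, and is a finite combination of functions $\cos(\xi x)\cos((m+\frac12)\pi y)$ with distinct $\xi\ge0$. Its trace vanishes on a set of positive measure, hence $u=0$. The Fredholm alternative gives existence.

The trace is compact, so the forms in~\eqref{EqVF} for $(k_j,\chi_j)$ converge in norm. Hence $R(k_j,\chi_j)\to R(k,\chi)$ in $\mathcal L(L^2,\mathcal H)$. Let $(\varphi_n,\lambda_n)$ be the normalized separated eigenpairs for $\chi=0$. The $\varphi_n$ are uniformly bounded and $\sum\lambda_n^{-2}<\infty$. Taking $w=\varphi_n$ in~\eqref{EqVF} gives $\|R(k_j,\chi_j)^*\varphi_n\|=O(1/\lambda_n)$, uniformly in $j$. The last two claims follow by dominated convergence.
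\end{proof}

\begin{lemma}\label{LemComp}
Let $R$ and $R'$ correspond to the same $k$ and $\chi$, and to two coefficients $\alpha,\alpha'$ satisfying~\eqref{EqAlpha}. Then $\|R\|_\HS\asymp\|R'\|_\HS$.
\end{lemma}
\begin{proof}
Let $Tu=\sqrt{K\chi}\,u|_\Gamma$, $T_1=TR^*$ and $T_2=TR'$. Then $R-R'=K^{-1}(\alpha'-\alpha)T_1^*T_2$. By~\eqref{EqEnergy} and its analogue for $\bar\alpha$, we have $T_1^*T_1\le c_\alpha\Im R$ and $T_2^*T_2\le c_\alpha\Im R'$. Therefore
\[
\|R-R'\|_\HS^2\lesssim\|T_1^*T_1\|_\HS\|T_2^*T_2\|_\HS\lesssim\|R\|_\HS\|R'\|_\HS ,
\]
which implies the claim.
\end{proof}

We call $w\in\mathcal H$ an \emph{$\eta$-quasimode} at the wave number $k$ if $\del_nw=0$ on $\Gamma_{Neu}$, if $\del_nw+\alpha'\chi w=0$ on $\Gamma$ for some $\alpha'\in\mathbb C$ with $|\alpha'|\le3c_\alpha K$, and if
\[
\|w\|=1,\qquad\|(\Delta+k^2)w\|\le\eta,\qquad K\int_\Gamma\chi|w|^2\le\eta .
\]

\begin{lemma}\label{LemQuasi}
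Every $\eta$-quasimode satisfies $\|R(k,\chi)w\|\gtrsim1/\eta$.
\end{lemma}
\begin{proof}
Let $u=R(k,\chi)w$. By~\eqref{EqVF}, Green's formula and~\eqref{EqEnergy},
\[
1=-(u,(\Delta+k^2)w)+(\alpha-\overline{\alpha'})\int_\Gamma\chi u\bar w\lesssim\eta\|u\|+(\eta\|u\|)^{1/2}.\qedhere
\]
\end{proof}

\section{Parametric optimization problem on a high frequency range}\label{SecParam}

As in~\cite{MMR}, the relaxed and the admissible distributions with volume fraction $\beta$ are
\begin{gather*}
U^*_{ad}(\beta)=\Big\{\chi\in L^\infty(\Gamma)\ \Big|\ 0\le\chi\le1,\ \int_\Gamma\chi=\beta W\Big\},\\
U_{ad}(\beta)=\{\chi\in U^*_{ad}(\beta)\ |\ \chi\in\{0,1\}\text{ a.e.}\}.
\end{gather*}
The kernel of $R(k,\chi)$ is the field of a point source, and $|\Omega|=W$. The cost described in (c) is therefore
\[
\hat J(\chi)=\frac1W\int_K^{2K}\|R(k,\chi)\|_\HS^2\,dk .
\]
The set $U^*_{ad}(\beta)$ is weakly$^*$ compact and $U_{ad}(\beta)$ is dense in it. By Lemma~\ref{LemWP},
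\begin{equation}\label{EqRelax}
\inf_{U_{ad}(\beta)}\hat J=\min_{U^*_{ad}(\beta)}\hat J .
\end{equation}

\begin{theorem}\label{ThMain}
Let $c_\alpha\ge1$, $\beta_0\in\,]0,1[$ and $\eps>0$. There are $c>0$, depending only on $c_\alpha$, and $C,K_0$, depending only on $c_\alpha,\beta_0,\eps$, with the following property. If $K\ge K_0$, $W\ge K^{5/4}$ and $\alpha$ satisfies~\eqref{EqAlpha}, then for all $\beta\in[1/K,\beta_0]$
\begin{equation}\label{EqMain}
c\Big(\frac1\beta+K^{1/4}\Big)\le\inf_{\chi\in U_{ad}(\beta)}\hat J(\chi)\le CK^\eps\Big(\frac1\beta+K^{1/4}\Big).
\end{equation}
The lower bound holds for all $\beta\in[1/K,1]$. For these $\beta$, the constant distribution $\chi\equiv\beta$ satisfies
\begin{equation}\label{EqConst}
\hat J(\beta)\ge c\Big(\frac1\beta+K\beta\Big).
\end{equation}
\end{theorem}

In particular, for small $\eps$ and large $K$, every fraction $\beta\in[K^{-1+2\eps},\beta_0]$ can be distributed so as to do better than the full lining $\chi\equiv1$.

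In the proofs we write $\phi(y)=\sqrt2\sin\pi y$ and $\gamma=\phi'(0)=\sqrt2\,\pi$.

\subsection{Lower bounds for homogeneous mixtures and for long gaps}\label{SubGaps}

\begin{proposition}\label{PropConst}
For all $W\ge1$ and $\beta\in[1/K,1]$, the constant distribution satisfies $\hat J(\beta)\gtrsim K\beta$.
\end{proposition}
\begin{proof}
For $\xi\in\frac\pi W\Z\cap[K,3K/2]$, let $w_\xi$ be the normalization of
\[
\cos(\xi x)\Big(\phi(y)+\frac{\gamma}{\alpha\beta}(1-y^2)\Big).
\]
The second factor has norm $\asymp1$ and satisfies the Robin condition. So $w_\xi$ is an $O(1/(K\beta))$-quasimode whenever $|k^2-\xi^2-\pi^2|\le1/(K\beta)$. This holds on a subset of $I$ of measure $\gtrsim1/(K^2\beta)$. The $w_\xi$ are orthonormal and there are $\gtrsim WK$ of them. Lemma~\ref{LemQuasi} gives $\hat J\gtrsim K\cdot(K^2\beta)^{-1}(K\beta)^2$.
\end{proof}

Now let $W\ge K^{5/4}$, $\beta\ge1/K$ and $\chi\in U^*_{ad}(\beta)$. Since $\beta W\ge1$, we can cut $[0,W]$ into intervals $Q$ with $1\le\int_Q\chi\le2$. They satisfy $|Q|\ge1$, and there are at most $\beta W$ of them. By the Cauchy--Schwarz inequality,
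\begin{equation}\label{EqG}
G:=\frac1W\sum_Q|Q|^2\ge\frac1\beta .
\end{equation}

\begin{proposition}\label{PropGap}
We have $\hat J(\chi)\gtrsim G$.
\end{proposition}
\begin{proof}
Let $\zeta_Q\in C_c^\infty(Q)$ be a rescaled copy of a fixed bump function, with $\|\zeta_Q\|=1$. For $k\in I$ and $\kappa_m=(m+\frac12)\pi\le K$, $m\ge0$, put
\[
w_{Q,m}=\sqrt2\,\zeta_Q(x)\,e^{ix\sqrt{k^2-\kappa_m^2}}\cos(\kappa_my).
\]
These functions are orthonormal, and $w_{Q,m}$ is an $O(K/|Q|)$-quasimode with $\alpha'=0$. Lemma~\ref{LemQuasi} gives $\|R(k,\chi)\|^2_\HS\gtrsim K\sum_Q|Q|^2/K^2$. We integrate over $I$.
\end{proof}

The two propositions prove~\eqref{EqConst}. They also prove the lower bound in~\eqref{EqMain} when $G\ge K^{1/4}$.

\subsection{A causality bound for grazing waves}\label{SubCausal}

We begin with a Poincar\'e inequality which involves the lining only through $\sum|Q|^2$.

\begin{lemma}\label{LemPoinc}
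Let $\Sigma$ be an interval which is a union of intervals $Q$. Let $p$ be a real function of period $|\Sigma|$, with Fourier coefficients $p_\xi$ normalized by $\sum|p_\xi|^2=\int_\Sigma p^2<\infty$. Then
\[
\Big(\int_\Sigma p\Big)^2\lesssim\Big(\sum_{Q\subset\Sigma}|Q|^2\Big)\Big(\sum_\xi\min(1,|\xi|^{1/2})|p_\xi|^2+\int_\Sigma\chi p^2\Big).
\]
\end{lemma}
\begin{proof}
Write $p=p_1+p_2$, where $p_1$ carries the frequencies $|\xi|\le1$. The function $h_Q=1-|Q|\chi/\int_Q\chi$ has mean zero on $Q$, and $\|h_Q\|_{L^r(Q)}\le2|Q|$ for all $r\ge1$. Hence
\[
\Big|\int_Qp\Big|\lesssim|Q|\Big(\inf_{c\in\R}\|p_1-c\|_{L^4(Q)}+\|p_2\|_{L^2(Q)}+\|\sqrt\chi\,p\|_{L^2(Q)}\Big).
\]
The embedding $H^{1/4}\subset L^4$ on an interval gives the scale invariant inequality
\[
\inf_c\|p_1-c\|^2_{L^4(Q)}\lesssim\int_Q\int_Q\frac{|p_1(x)-p_1(x')|^2}{|x-x'|^{3/2}}\,dx'dx .
\]
The sum of the right-hand sides is at most the same integral over $\Sigma\times\R$, which is a constant times $\sum_{|\xi|\le1}|\xi|^{1/2}|p_\xi|^2$. We sum over $Q$ with the Cauchy--Schwarz inequality.
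\end{proof}

From now on $X=K^{5/4}/3$.

\begin{proposition}\label{PropCausal}
Let $\Sigma_0\subset[0,W]$ be an interval of length $3X$, and suppose that the intervals $Q$ meeting it satisfy $\sum|Q|^2\le16K^{3/2}$. Then, for all $k$ in a subset of $I$ of measure at least $K/2$, there is an $O(K/X)$-quasimode supported in $\Sigma_0\times[0,1]$.
\end{proposition}
\begin{proof}
Translate so that $\Sigma_0=[-X,2X]$. Let $\Sigma$ be the union of the $Q$ meeting $\Sigma_0$, and extend $\chi|_\Sigma$ periodically to $\R$.

\emph{Step 1: a holomorphic transmission coefficient.} For $\Re s>0$ put $\omega=\sqrt{s^2+\pi^2}$, with $\Re\omega>0$, and $f(x)=e^{-\omega x}1_{[-X,0]}(x)$. Let $u\in H^1(\R\times\,]0,1[)$ solve
\[
(s^2-\Delta)u=f(x)\phi(y),\qquad \del_nu+s\chi u=0\ \text{ for }y=0,\qquad u=0\ \text{ for }y=1,
\]
and let $v=u(\cdot,0)$. Testing with $su$ and taking real parts shows that this problem is coercive, and that
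\begin{equation}\label{EqStrip}
|s|\,\|u\|\le\frac{\|f\|}{\Re s},\qquad\|\nabla u\|\le\frac{\|f\|}{\Re s},\qquad|s|\int\chi|v|^2\le\|f\|\,\|u\| .
\end{equation}
The amplitude $a(x)=\int_0^1u\phi\,dy$ satisfies
\begin{equation}\label{EqAmp}
-a''+\omega^2a=f+\gamma v .
\end{equation}
We define the holomorphic function
\[
F(s)=\frac{s}{X^2}\int_0^Xe^{\omega x}a(x)\,dx .
\]
By~\eqref{EqStrip},
\begin{equation}\label{EqCrude}
|F(s)|\le e^{2X\Re\omega}\qquad\text{for }\Re s\ge1/X .
\end{equation}

\emph{Step 2: positivity for real $s\ge10$.} The weak maximum principle gives $u\ge0$. By~\eqref{EqAmp}, $a$ is the convolution of $f+\gamma v\ge f\ge0$ with $e^{-\omega|x|}/(2\omega)$. It follows that
\begin{equation}\label{EqHarnack}
F(s)\ge\frac{s}{2\omega}\ge\frac14,\qquad0<a(x')\le e^{\omega|x-x'|}a(x).
\end{equation}
We claim that $q=\gamma v/a$ satisfies
\begin{equation}\label{EqPot}
0\le q\le\tfrac43\gamma^2,\qquad\int_\Sigma q\lesssim K^{3/2}s^{-1/2}.
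\end{equation}

Take the Fourier transform in $x$ and put $z=s^2+\xi^2$. Solving in $y$ and using~\eqref{EqAmp}, we find
\[
\widehat{\del_nu}=\sqrt z\coth\sqrt z\ \hat v-\frac{\gamma\hat f}{z+\pi^2}=\Big(\sqrt z\coth\sqrt z+\frac{2\pi^2}{z+\pi^2}\Big)\hat v-\gamma\hat a .
\]
Recall that $\sqrt z\coth\sqrt z=1+\sum_{m\ge1}2z/(z+m^2\pi^2)$. With $T=\omega^2-\del_x^2$ and $\mu_m=(m^2-1)\pi^2$, the boundary condition becomes
\[
(\Psi(T)+s\chi)v=\gamma a,\qquad\Psi(\zeta)=\frac32+\sum_{m\ge2}\frac{2m^2}{m^2-1}\,\frac{\zeta}{\zeta+\mu_m}.
\]
Let $\Psi_n$ be obtained by stopping the sum at $m=n\ge\sqrt s$, and let $\mathcal M_n=(\Psi_n(T)+s\chi)^{-1}$. Since $\Psi(T)v\in L^2$ and $\|\mathcal M_n\|\le2/3$, we have $\gamma\mathcal M_na\to v$ in $L^2$.

We can write $\Psi_n(T)=c_n-\mathcal K_n$, where $c_n$ is a constant, $\mathcal K_n$ is the convolution with a positive kernel, and $\mathcal K_ne^{\pm\omega x}=(c_n-\frac32)e^{\pm\omega x}$. Therefore the series
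\[
\mathcal M_n=\sum_{j\ge0}\big((c_n+s\chi)^{-1}\mathcal K_n\big)^j(c_n+s\chi)^{-1}
\]
converges on $L^2$ and on $e^{\pm\omega x}L^\infty$, and it preserves positivity. The functions $p_\pm=e^{\mp\omega x}\mathcal M_ne^{\pm\omega x}$ are periodic, with values in $[0,2/3]$. By~\eqref{EqHarnack}, $a(x')\le a(x)(e^{\omega(x'-x)}+e^{-\omega(x'-x)})$, and hence
\begin{equation}\label{EqMn}
\mathcal M_na\le(p_++p_-)\,a .
\end{equation}

We multiply the equation for $p=p_\pm$ by $p$ and integrate over a period:
\[
\sum_\xi\Re\Psi_n(\xi^2\mp2i\omega\xi)\,|p_\xi|^2+s\int_\Sigma\chi p^2=\int_\Sigma p .
\]
For $\Re\zeta\ge0$, the real part of $\zeta/(\zeta+\mu_m)$ is nonnegative, and it is at least $1/4$ if $\mu_m\le|\zeta|$. So $\Re\Psi_n(\xi^2\mp2i\omega\xi)\gtrsim\sqrt s\,\min(1,|\xi|^{1/2})$. Lemma~\ref{LemPoinc} now gives $\int_\Sigma p_\pm\lesssim K^{3/2}s^{-1/2}$, uniformly in $n$. Letting $n\to\infty$ in~\eqref{EqMn} proves~\eqref{EqPot}.

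\emph{Step 3: an upper bound for real $s\ge10$.} Equation~\eqref{EqAmp} reads $-a''+(\omega^2-q)a=f$. Define the weight $\rho$ by $\rho(0)=0$, $\rho'=\omega-q/\omega-1/X$ on $[-X,X]$, and $\rho'=0$ elsewhere. Then $0\le\rho'\le\omega$ and $\omega^2-q-\rho'^2\ge\omega/X$. The identity
\[
\|(e^\rho a)'\|^2+\int(\omega^2-q-\rho'^2)e^{2\rho}a^2=\int e^{2\rho}fa
\]
gives $\|e^\rho a\|\le(X/\omega)\|e^\rho f\|$. By~\eqref{EqPot}, $|\rho-\omega x|\le1+C(K/s)^{3/2}$ on $[-X,X]$. We obtain
\begin{equation}\label{EqPL}
\log|F(s)|\le C+C(K/|s|)^{3/2}.
\end{equation}

\emph{Step 4: return to real frequencies.} If $\Re s=1/X$ and $|s|\ge10$, then $\Re\omega\le2/X$, so~\eqref{EqPL} follows from~\eqref{EqCrude}. It also follows from~\eqref{EqCrude} if $\Re s\ge1/X$ and $|s|\le10$, because $X\le K^{3/2}$. Thus~\eqref{EqPL} holds on the boundary of each quadrant $\{\Re s>1/X,\ \pm\Im s>0\}$.

In such a quadrant, the harmonic function $\Re\big((e^{\mp i\pi/4}s/K)^{-3/2}\big)$ lies between $\cos(3\pi/8)(K/|s|)^{3/2}$ and $(K/|s|)^{3/2}$. Moreover $F$ is of exponential type by~\eqref{EqCrude}. The Phragm\'en--Lindel\"of principle for a right angle extends~\eqref{EqPL}, with another constant, to the half-plane $\Re s\ge1/X$.

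In particular $|F|\le C_0$ on the half-annulus $\{\Re s>1/X,\ K/2<|s-1/X|<3K\}$. At its point $K+1/X$ we have $F\ge1/4$. By scaling, the harmonic measure from this point has density $\gtrsim1/K$ on the segment $\{1/X-ik\,|\,k\in I\}$. Since $\log(C_0/|F|)$ is nonnegative and superharmonic,
\[
\int_I\log\frac{C_0}{|F(1/X-ik)|}\,dk\lesssim K .
\]
Hence $|F(1/X-ik)|\gtrsim1$ on a subset of $I$ of measure at least $K/2$.

\emph{Step 5: the quasimode.} Take such a $k$ and $s=1/X-ik$. Then $\|f\|\lesssim X^{1/2}$ and $|s^2+k^2|\lesssim K/X$. The lower bound on $|F|$ gives $\|u\|_{L^2([0,X]\times[0,1])}\gtrsim X^{3/2}/K$. Let $\zeta(x)$ be a cutoff at scale $X$, supported in $]-X,2X[$ and equal to $1$ on $[0,X]$. By~\eqref{EqStrip},
\[
\|(\Delta+k^2)(\zeta u)\|\lesssim X^{1/2},\qquad K\int\chi|\zeta v|^2\lesssim X^2/K .
\]
So $\zeta u/\|\zeta u\|$ is an $O(K/X)$-quasimode, with $\alpha'=s$.
\end{proof}

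\begin{proof}[Proof of the lower bound in Theorem~\ref{ThMain}]
By~\eqref{EqG} and Proposition~\ref{PropGap}, it remains to show that $\hat J(\chi)\gtrsim K^{1/4}$ when $G\le K^{1/4}$. Take $n=\lfloor W/(3X)\rfloor\ge1$ consecutive intervals of length $3X$ in $[0,W]$, and note that $W\le6nX$.

The number of those that meet some $Q$ with $|Q|\ge X$ is at most $\sum_{|Q|\ge X}3|Q|/X\le3WG/X^2\le n/4$. Each shorter $Q$ meets at most two of them. For the remaining intervals, the sums $\sum|Q|^2$ of Proposition~\ref{PropCausal} therefore add up to at most $2WG\le12nXG$. So at least $n/2$ intervals have $\sum|Q|^2\le48XG\le16K^{3/2}$.

Quasimodes supported over different intervals are orthogonal. Proposition~\ref{PropCausal} and Lemma~\ref{LemQuasi} give
\[
\hat J(\chi)\gtrsim\frac1W\cdot n\cdot K\cdot\frac{X^2}{K^2}\gtrsim\frac XK=\frac{K^{1/4}}3 .\qedhere
\]
\end{proof}

\subsection{From a fixed frequency to the total energy}\label{SubTotal}

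We turn to upper bounds. Fix $\eps\in\,]0,1/100]$. Constants may now depend on $\eps$ as well. We write $P\lessapprox P'$ if $P\lesssim K^{C\eps}P'$ with an absolute constant $C$. At the end one replaces $\eps$ by $\eps/C$. In this subsection $W\ge1$ is arbitrary.

Let $\T=\R/2W\Z$, let $V:\T\to[1,K]$ be even, and let $\theta\in\,]0,1]$. We shall estimate $\hat J(\theta V/K)$. For $\Im z\ge0$, let $\cR(z)$ be the inverse of $-\Delta-z$ on $\T\times\,]0,1[$, with $\del_nu=i\theta Vu$ for $y=0$ and $u=0$ for $y=1$. By Lemma~\ref{LemComp} we may take $\alpha=-iK$. Even reflection then gives
\begin{equation}\label{EqRefl}
\hat J(\theta V/K)\lesssim\frac1{KW}\int_{K^2}^{4K^2}\|\cR(\lambda)\|_\HS^2\,d\lambda .
\end{equation}

Let $\lambda\in[K^2/2,5K^2]$. For $u\in H^1(\T\times\,]0,1[)$ vanishing at $y=1$, we put
\[
f=-(\Delta+\lambda)u,\qquad v=u(\cdot,0),\qquad g=-\del_yu(\cdot,0),\qquad D=\int_\T V|v|^2 .
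\]
We call $u$ \emph{admissible} if $f\in L^2$ and $|g|\le V|v|$. In that case
\begin{equation}\label{EqgD}
\int_\T|g|^2/V\le D,\qquad\|g\|^2\le KD .
\end{equation}
We denote by $u_\xi,f_\xi,v_\xi,g_\xi$, $\xi\in\frac\pi W\Z$, the coefficients in the orthonormal Fourier basis of $L^2(\T)$. We set
\[
t=\lambda-\xi^2,\qquad\kappa=(1+|t|)^{1/2},
\]
so that $-u_\xi''-tu_\xi=f_\xi$. Let $e_t$ be the function $\sin(\sqrt t(1-y))/\sqrt t$, normalized in $L^2(0,1)$. Let $a_\xi=(u_\xi,e_t)$, and let $E=E(\lambda)$ be the orthogonal projection given by $(Eu)_\xi=a_\xi e_t$.

\begin{lemma}\label{LemODE}
\begin{enumerate}
\item[(i)] We have $u_\xi-a_\xi e_t=\mathcal G_tf_\xi$ for an operator with $\|\mathcal G_t\|_\HS\lesssim1/\kappa$. Also $\|\del_te_t\|\lesssim1/\kappa$.
\item[(ii)] If $t\ge-2$, then $|e_t'(0)|\lesssim\kappa$, $|\del_te_t'(0)|\lesssim1$, and
\[
u_\xi(y)=v_\xi\cos(y\sqrt t)-g_\xi\frac{\sin(y\sqrt t)}{\sqrt t}+O(\|f_\xi\|/\kappa),\qquad g_\xi=-e_t'(0)a_\xi+O(\|f_\xi\|).
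\]
\item[(iii)] If $t\le-1$ and $\Lambda(t)=\sqrt{-t}\coth\sqrt{-t}$, then
\[
g_\xi=\Lambda(t)v_\xi+O(\kappa^{-1/2}\|f_\xi\|),\qquad\|u_\xi\|\lesssim\min(\kappa^{-1/2}|v_\xi|,\kappa^{-3/2}|g_\xi|)+\kappa^{-2}\|f_\xi\| .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The bounds on $e_t$ follow by differentiation with respect to $\sqrt{|t|}$ if $|t|\ge1$, and by analyticity if $|t|\le2$. The function $u_\xi$ is a multiple of $e_t$ plus a particular solution. For $t\ge-2$, take the solution with zero Cauchy data at $y=1$. Its kernel is $O(1/\kappa)$ and has a bounded $y$-derivative. For $t\le-1$, take the solution of the Dirichlet problem. Its kernel is $O(1/\kappa)$, its norm is $O(\kappa^{-2}\|f_\xi\|)$, and its derivative at $0$ is $(f_\xi,e_t)/e_t(0)$, with $e_t(0)\asymp\kappa^{1/2}$. These facts give all the claims except the first formula in (ii), which is Duhamel's formula from $y=0$.
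\end{proof}

We sort the waves according to their direction. Fix an even $\varphi\in C_c^\infty(]-2,2[)$, equal to $1$ on $[-1,1]$ and nonincreasing on $\R_+$. We use the two partitions of unity
\begin{gather*}
\varphi(t)\quad(A=1),\qquad1_{\pm t>0}\big(\varphi(t/A^2)-\varphi(4t/A^2)\big)\quad(A=2,4,\dots),\\
\varphi(\xi/Y)\quad(Y=\sqrt K),\qquad1_{\pm\xi>0}\big(\varphi(\xi/Y)-\varphi(2\xi/Y)\big)\quad(Y=2\sqrt K,4\sqrt K,\dots).
\end{gather*}
A \emph{class} $\nu$ is a product $\sigma_\nu(\xi,\lambda)$ of one function from each partition, which does not vanish identically for $\lambda\in[K^2/2,5K^2]$. We write $\Pi=\Pi_\nu$ for the Fourier multiplier $\sigma_\nu$. On its support $\kappa\asymp A$.

The class is \emph{evanescent} if it contains the factor $1_{-t>0}$. Then $Y\asymp\max(K,A)$. Otherwise it is \emph{propagating}. Then $A\le5K$, $\max(A,Y)\asymp K$, and Lemma~\ref{LemODE} gives
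\begin{equation}\label{EqProp}
\|\Pi u\|\lesssim\|\Pi v\|+A^{-1}(\|\Pi g\|+\|f\|),\qquad\|\Pi g\|\lesssim A\|\Pi u\|+\|f\| .
\end{equation}

The next proposition allows an exceptional set $Z$ on which absorption may be $b$ times slower, provided that $Z$ has density about $1/b$.

\begin{proposition}\label{PropTotal}
Let $b\ge1$, and let $Z\subset\T$ satisfy $|Z|\lessapprox W/b$. Put $\eta=\eta_\nu=AY/(Kb)$. Suppose that for every propagating class, every $\lambda\in[K^2/2,5K^2]$ and every admissible $u$,
\begin{align}
\|\Pi u\|^2&\lessapprox\frac D\eta+\frac{\|f\|^2}{\eta^2}+\|1_Z\Pi u\|^2+A^{-2}\|1_Z\Pi g\|^2,\label{EqS}\\
\|\Pi u\|^2&\lessapprox\frac{bD}\eta+\frac{b^2\|f\|^2}{\eta^2}.\label{EqW}
\end{align}
Then $\hat J(\theta V/K)\lessapprox b/\theta$.
\end{proposition}
\begin{proof}
\emph{Step 1: reduction.} By Lemma~\ref{LemODE}(i), applied to $\cR$ and to $\cR^*$, the squared Hilbert--Schmidt norms of $(1-E)\cR$ and $\cR(1-E)$ are $\lesssim\sum_\xi\kappa^{-2}$. The integral of this sum over $[K^2,4K^2]$ is $\lesssim WK\log K$. By~\eqref{EqRefl}, it remains to estimate $E\cR E$.

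Put $P_\nu=\Pi_\nu E$. Put $B_\nu=0$ for evanescent classes, and otherwise
\[
B_\nu u=1_Z\big(P_\nu u,\ A^{-1}\del_y(P_\nu u)(\cdot,0)\big)\in L^2(\T\times\,]0,1[)\oplus L^2(\T).
\]
By Lemma~\ref{LemODE}, $\|B_\nu u\|\lesssim\|\Pi u\|$. Since $\eta\lesssim A$ for propagating classes, the same lemma shows that the last two terms in~\eqref{EqS} can be replaced by $\|B_\nu u\|^2$. For an evanescent class, Lemma~\ref{LemODE}(iii) and~\eqref{EqgD} give
\[
\|\Pi u\|^2\lesssim D\min(A^{-1},KA^{-3})+A^{-4}\|f\|^2\lesssim D/\eta+\|f\|^2/\eta^2 .
\]
So both estimates hold, in this form, for all classes.

We multiply $P_\nu$ and $B_\nu$ by a cutoff in $\lambda$ at scale $K^2$, with values in $[0,1]$, equal to $1$ on $[K^2,4K^2]$ and supported in $]K^2/2,5K^2[$. For a compactly supported $C^1$ family $T(\lambda)$ of Hilbert--Schmidt operators, set $\mathcal N(T)=\int\|T\|_\HS\|\del_\lambda T\|_\HS\,d\lambda$. A class contains $O(WY)$ values of $\xi$, each for a set of $\lambda$ of measure $O(\min(A,K)^2)$. For each $\xi$, our operators have rank at most one before the multiplication by $1_Z$, which multiplies the squared Hilbert--Schmidt norm by $|Z|/(2W)$. Lemma~\ref{LemODE} therefore gives
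\[
\mathcal N(P_\nu)\lesssim n_\nu:=WY\min(A,K)^2(A^{-1}+K^{-2}),\qquad\mathcal N(B_\nu)\lessapprox n_\nu/b .
\]
Put $\tau_\nu=\theta\eta_\nu$. The $O(\log^2K)$ classes with $A\le5K$ satisfy $n_\nu/\tau_\nu\lesssim WKb/\theta$. For each larger $A$ there are $O(1)$ classes, and they satisfy this bound with an extra factor $K^2/A^2+1/A$. Hence
\begin{equation}\label{EqCount}
\sum_\nu(n_\nu/\tau_\nu)^{1/4}\lessapprox(WKb/\theta)^{1/4}.
\end{equation}

\emph{Step 2: a sum rule.} For $\tau\ge0$ and $u=\cR(\lambda+i\tau)h$, the energy identity reads
\begin{equation}\label{EqEn2}
\Im(u,h)=\tau\|u\|^2+\theta\int_\T V|v|^2 .
\end{equation}
So $(\cR(z)h,h)$ is a Herglotz function bounded by $\|h\|^2/\Im z$, and it is continuous up to the real axis. It is thus the Stieltjes transform of a positive measure of mass at most $\|h\|^2$. Consequently the nonnegative quadratic forms
\[
q^\tau_\lambda(h)=\Im(\cR(\lambda)h,h)+\Im(\cR(\lambda+i\tau)h,h)
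\]
satisfy $\int q_\lambda^\tau(h)\,d\lambda\le2\pi\|h\|^2$. If $h_\lambda$ is a compactly supported $C^1$ family, then
\[
q_\lambda^\tau(h_\lambda)\le2\int q^\tau_\lambda(h_s)^{1/2}q^\tau_\lambda(\del_sh_s)^{1/2}\,ds .
\]
Integrating in $\lambda$ gives $\int q^\tau_\lambda(h_\lambda)\,d\lambda\le4\pi\int\|h_s\|\,\|\del_sh_s\|\,ds$. For an orthonormal basis $(h_j)$ of the target space of $T$, we deduce
\begin{equation}\label{EqSum}
\int\sum_jq_\lambda^\tau\big(T(\lambda)^*h_j\big)\,d\lambda\le4\pi\,\mathcal N(T).
\end{equation}

\emph{Step 3: the blocks.} Write $[T,T']=\int\|T\cR T'^*\|_\HS^2\,d\lambda$. The function $u=(\cR(\lambda)-\cR(\lambda+i\tau))h$ is admissible, with $f=-i\tau\cR(\lambda+i\tau)h$. By~\eqref{EqEn2},
\[
D\le2q^\tau_\lambda(h)/\theta,\qquad\|\cR(\lambda+i\tau)h\|^2\le q^\tau_\lambda(h)/\tau .
\]
We apply~\eqref{EqS} with $\tau=\tau_\nu$, and~\eqref{EqW} with $\tau=\tau_\nu/b$. This gives
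\[
\|P_\nu\cR h\|^2\lessapprox\frac{q_\lambda^{\tau_\nu}(h)}{\tau_\nu}+\|B_\nu\cR h\|^2,\qquad\|B_\nu\cR h\|^2\lessapprox\frac{b\,q_\lambda^{\tau_\nu/b}(h)}{\tau_\nu}.
\]
By~\eqref{EqSum},
\[
[P_\nu,T]\lessapprox\mathcal N(T)/\tau_\nu+[B_\nu,T],\qquad[B_\nu,T]\lessapprox b\,\mathcal N(T)/\tau_\nu .
\]
The adjoint boundary condition $\del_nu=-i\theta Vu$ also produces admissible functions. So the same inequalities hold with the two entries of every bracket exchanged.

Let $\nu,\mu$ be two classes, and put $r=n_\mu/\tau_\nu$ and $r'=n_\nu/\tau_\mu$. By symmetry we may assume $r\le r'$. The inequalities above give
\[
[B_\nu,B_\mu]\lessapprox r,\qquad[B_\nu,P_\mu]\lessapprox\min(br,\ r'/b+r),\qquad[P_\nu,P_\mu]\lessapprox r+\min(br,r'/b)\le2\sqrt{rr'} .
\]
By the triangle inequality and~\eqref{EqCount},
\[
\Big(\int_{K^2}^{4K^2}\|E\cR E\|_\HS^2\,d\lambda\Big)^{1/2}\le\sum_{\nu,\mu}[P_\nu,P_\mu]^{1/2}\lessapprox\Big(\sum_\nu(n_\nu/\tau_\nu)^{1/4}\Big)^2\lessapprox(WKb/\theta)^{1/2}.\qedhere
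\]
\end{proof}

\subsection{Construction of the distribution}\label{SubDesign}

Let $W\ge K^{5/4}$ and $1/K\le\beta\le\beta_0$. We put
\[
b=K^{1/4},\qquad M=K^\eps,\qquad N=\lceil20/\eps\rceil,\qquad\langle r\rangle=1+|r| .
\]
Thus $M^{-N}\le K^{-20}$. Distances are taken in $\T$. A \emph{scale} is a number $\ell=M^j$ with an integer $j\ge0$. The profile $V$ consists of a weak background, sparse panels, and a filler which takes up the surplus material.

\emph{Panels.} A panel $p$ has a centre $x_p$ and a scale $\ell_p\le M^2\sqrt K$. We set
\[
O_p=\{|x-x_p|\le M^2\ell_p\},\qquad Z_p=\{|x-x_p|\le3M^2\ell_p\},\qquad Z=\bigcup_pZ_p .
\]
The centres are chosen from the largest scale $\ell^*$ downwards. Those of scale $\ell$ form a maximal $b\ell$-separated subset of $[0,W]\setminus\bigcup_{\ell_p>\ell}Z_p$. For $\ell=\ell^*$ we require this subset to contain $0$ and $W$. We then add the reflections of all the centres.

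The arcs $O_p$ are pairwise disjoint, and
\begin{equation}\label{EqSep}
\text{an arc of length $r$ contains $O(1+r/(b\ell))$ centres of scale $\ell$.}
\end{equation}
There are $O(1/\eps)$ scales, so for every $x$
\begin{equation}\label{EqTail}
\sum_{p:\ x\notin O_p}\Big\langle\frac{|x-x_p|}{M\ell_p}\Big\rangle^{-N}\lesssim K^{-20}.
\end{equation}
By~\eqref{EqSep}, the part of $Z$ in an arc of length $r$ has measure $\lesssim M^2\ell^*+M^2r/b$. Hence $|Z|\lesssim M^2W/b$, and every arc of length $CM^2\ell^*$ contains a point outside $Z$. By maximality, the set $\cC$ of centres of any one scale $\ell$ satisfies
\begin{equation}\label{EqCover}
\dist(x,\cC)\le b\ell\quad\text{for }x\notin Z,\qquad\dist(x,\cC)\lesssim M^4b^2\ell\quad\text{for all }x .
\end{equation}

\emph{Windows and filler.} For each scale $\ell\in[M\sqrt K,M^2K]$, let $\cC_\ell\subset\T$ be an equally spaced grid through $0$, with step between $M\ell$ and $2M\ell$. The sets $\{\dist(x,\cC_\ell)\le4\ell\}$ are called windows. Their total measure is $\lesssim W/M$. The filler $\Theta$ is a union of pairs of unit intervals $\pm[j,j+1]\subset[-W,W]$, $j\in\mathbb N$, that meet neither $Z$ nor a window.

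\emph{The profile.} We define $V=\min(K,V_0)$, where
\[
V_0=b+\sum_pV_p+K\langle\dist(x,\Theta)\rangle^{-N},\qquad V_p=\frac K{\ell_p}\Big\langle\frac{|x-x_p|}{\ell_p}\Big\rangle^{-N}.
\]
The last term of $V_0$ is absent if $\Theta=\emptyset$. By~\eqref{EqTail}, $V\asymp V_0$. Moreover
\begin{equation}\label{EqV}
V\ge b,\qquad V(x)\le\langle x-x'\rangle^NV(x'),\qquad V\asymp K/\ell_p\ \text{ for }|x-x_p|\le2\ell_p .
\end{equation}

Let $\bar\chi$ be the mean of $V/K$. If $\Theta=\emptyset$, then $\bar\chi\lesssim1/b$. Adding a pair of intervals to $\Theta$ increases $\bar\chi$ by $O(1/W)$. If all the allowed pairs are used, then $\bar\chi\ge1-O(1/M)>\beta_0$ for large $K$. So we can choose $\Theta$ with $\beta\le\bar\chi\le\beta+O(1/b)$. With $\theta=\beta/\bar\chi$ we obtain
\begin{equation}\label{EqTheta}
\theta V/K\in U^*_{ad}(\beta),\qquad b/\theta\lesssim K^{1/4}+1/\beta .
\end{equation}

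\subsection{Absorption estimates for a fixed frequency}\label{SubAbs}

It remains to verify~\eqref{EqS} and~\eqref{EqW} for this profile. We use the following standard fact. Suppose that a symbol is supported in an interval of length $O(\delta)$, and that its $j$-th derivative is $O(\delta^{-j})$ for all $j$. Then its convolution kernel is $O(\delta\langle\delta x\rangle^{-j})$ for all $j$. By Schur's test, the multiplier is bounded on $L^2(m\,dx)$ for every weight with $m(x)\lesssim\langle\delta(x-x')\rangle^Nm(x')$. For a propagating class with $Y>\sqrt K$, this applies to $\sigma_\nu$ with $\delta=\min(Y,A^2/Y)$.

A wave of the class $\nu$ travels a distance $O(K/A)$ between two reflections. We denote by $\ell_\nu$ the scale with $MK/A\le\ell_\nu<M^2K/A$.

\begin{lemma}\label{LemFlux}
Let $\nu$ be propagating with $Y>\sqrt K$, and let $\ell=\ell_\nu$. Let $\cC\subset\T$ be nonempty and $2\ell$-separated, and let $r\ge\ell$. Put $S=\{\dist(x,\cC)\le2\ell\}$ and $Z'=\{\dist(x,\cC)>r\}$. For admissible $u$, the function $w=\Pi u$ satisfies
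\begin{multline*}
\|w\|^2\lesssim\frac rY\Big(\int_\T|\Pi g|\,|\Pi v|+\|f\|\,\|w\|\Big)+\|1_{Z'}w\|^2\\
+\frac r\ell\Big(\|1_S\Pi v\|^2+\frac{\|1_S\Pi g\|^2+\|f\|^2}{A^2}+K^{-10}D\Big).
\end{multline*}
\end{lemma}
\begin{proof}
Consider the flux $\cF(x)=\Im\int_0^1\bar w\,\del_xw\,dy$. On the support of $\sigma_\nu$, $\xi$ has a fixed sign and $|\xi|\asymp Y$. So
\[
Y\|w\|^2\lesssim\int_\T|\cF|,\qquad\int_{Z'}|\cF|\lesssim Y\|w\|\,\|1_{Z'}w\| .
\]
The equation gives $\cF'=-\Im(\overline{\Pi v}\,\Pi g)-\Im\int_0^1\bar w\,\Pi f\,dy$. Let $S_0=\{\dist(x,\cC)\le\ell\}$. We split $\T\setminus Z'$ into arcs according to the nearest point of $\cC$. On each arc we compare $\cF$ with its mean over the part in $S_0$. This gives
\[
\int_{\T\setminus Z'}|\cF|\le2r\int_\T|\cF'|+\frac r\ell\,\|1_{S_0}w\|\,\|1_{S_0}\del_xw\| .
\]
It remains to show that, for $j=0,1$,
\begin{equation}\label{EqLocal}
Y^{-j}\|1_{S_0}\del_x^jw\|\lesssim\|1_S\Pi v\|+A^{-1}(\|1_S\Pi g\|+\|f\|)+K^{-5}\sqrt D .
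\end{equation}
Let $\tilde\sigma$ be a slightly larger cutoff of the same kind as $\sigma_\nu$, equal to $1$ on its support. By Lemma~\ref{LemODE}(ii), up to an error of norm $O(\|f\|/A)$, the function $Y^{-j}\del_x^jw(\cdot,y)$ is obtained from $\Pi v$ and $A^{-1}\Pi g$ by the multipliers
\[
\tilde\sigma\,(i\xi/Y)^j\cos(y\sqrt t),\qquad-\tilde\sigma\,(i\xi/Y)^jA\,\frac{\sin(y\sqrt t)}{\sqrt t}.
\]
These are supported in $|\xi|\lesssim K$, and their $n$-th derivatives in $\xi$ are $O((K/A)^n)$ for all $n\ge0$. Since $\ell\ge MK/A$, their kernels have mass $O(K\ell M^{-N})=O(K^{-10})$ outside $[-\ell,\ell]$. As $\|v\|+\|g\|\lesssim\sqrt{KD}$, this proves~\eqref{EqLocal}.
\end{proof}

The next lemma is the reason for the choice $b=K^{1/4}$. It says that a short panel of scale $\ell$ acts on a grazing wave with strength about $\sqrt{K\ell}$, although the integral of $V_p$ is of order $K$.

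\begin{lemma}\label{LemGraz}
Let $\nu$ be propagating with $A\le\sqrt K$, and let $S=\{\dist(x,\cC_{\ell_\nu})\le2\ell_\nu\}$. For admissible $u$,
\[
\|1_{S\setminus Z}\Pi g\|^2\lessapprox(b+A)D+\|f\|^2,\qquad\|1_S\Pi g\|^2\lessapprox(b+A^2)D+\|f\|^2 .
\]
\end{lemma}
\begin{proof}
By symmetry, suppose that $\xi>0$ on the support of $\sigma_\nu$. Put $k=\sqrt\lambda$ and $d=K/A^2\ge1$. This support lies in $|\xi-k|\le3/d$. By duality we have to estimate $(g,h)$, where $h=\Pi h_0$, $\|h_0\|=1$, and $h_0$ is supported in $S\setminus Z$ or in $S$. We have
\begin{equation}\label{Eqh}
|h|^2\lesssim|h_0|^2*\big(d^{-1}\langle x/d\rangle^{-N}\big).
\end{equation}

\emph{Step 1: a test function that avoids the short panels.} For a panel of scale $\ell$, put
\[
L=\ell\,(K/\ell)^{1/(2N)}\in[\ell,M\ell],\qquad m_p=\langle|x-x_p|/L\rangle^{-N}.
\]
Then $V_p=\sqrt{K/\ell}\,\big(L/(\ell+|x-x_p|)\big)^N$. Hence
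\begin{equation}\label{EqCollar}
V_p\min(1,|x-x_p|/L)^N\lesssim\sqrt{K/\ell}\;m_p\le V_p .
\end{equation}
Call the panel, and its scale, \emph{short} if $L\le d/3$, and \emph{long} otherwise.

Fix a Schwartz function $\psi$ with $\hat\psi\in C_c^\infty(]2,3[)$ and $1-\psi(x)=O(|x|^N)$. It exists because finitely many moments of $\hat\psi$ can be prescribed. Let $\psi_p$ be the periodization of $\psi((x-x_p)/L)$. Then $|\psi_p|\lesssim m_p$, and on $O_p$ we have $|1-\psi_p|\lesssim\min(1,|x-x_p|/L)^N+K^{-20}$. Let $m_\ell$ and $\psi_\ell$ be the sums of the $m_p$ and of the $\psi_p$ over the panels of scale $\ell$. We decompose
\[
h=\Phi h+\sum_{\ell\text{ short}}\psi_\ell h,\qquad\Phi=1-\sum_{\ell\text{ short}}\psi_\ell .
\]
For a short scale, \eqref{EqSep} and~\eqref{Eqh} give $\int m_\ell|h|^2\lesssim L/d+L/(b\ell)$. Since $1\le\ell\le d$,
\begin{equation}\label{EqCap}
\sqrt{K/\ell}\int m_\ell|h|^2\lessapprox\frac{\sqrt{K\ell}}d+\frac{\sqrt K}b\le A+b .
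\end{equation}

\emph{Step 2: the term $\Phi h$.} By~\eqref{EqgD}, $|(g,\Phi h)|^2\le D\int V|\Phi h|^2$. By~\eqref{EqTail} and~\eqref{EqCollar},
\[
V|\Phi|^2\lesssim b+\sum_{\ell\text{ short}}\sqrt{K/\ell}\;m_\ell+K\langle\dist(x,\Theta)\rangle^{-N}+\sum_{p\text{ long}}V_p .
\]
We integrate this against $|h|^2$. By~\eqref{EqCap}, the first two terms contribute $\lessapprox A+b$. The filler avoids the windows, so $\dist(S,\Theta)\ge2\ell_\nu\ge2Md$. By~\eqref{Eqh}, the third term contributes $O(1)$.

A long panel has $\ell_p\ge d/(3M)$, so the last term is $\lessapprox A^2$ everywhere. It is $O(1)$ outside the arcs $O_p$ of the long panels, and these arcs lie at distance at least $Md/2$ from $\T\setminus Z$. If $h_0$ vanishes on $Z$, the last term therefore contributes only $O(1)$.

\emph{Step 3: the terms $\psi_\ell h$.} For a short scale, the spectrum of $\psi_\ell h$ lies in $[k+1/L,k+4/L]$. There $-t\asymp K/L$, so these frequencies are evanescent. By Lemma~\ref{LemODE}(iii),
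\[
(g,\psi_\ell h)=(\Lambda_\ell v,\psi_\ell h)+O(\|f\|).
\]
Here $\Lambda_\ell$ is the multiplier $\Lambda(t)\vartheta(L(\xi-k))$, where $\vartheta\in C_c^\infty(]\frac12,5[)$ equals $1$ on $[1,4]$. The fact recalled at the start of this subsection applies to $\sqrt{L/K}\,\Lambda_\ell$, with $\delta=1/L$ and the weight $m_\ell$. With~\eqref{EqCollar} it gives
\[
\int m_\ell|\Lambda_\ell v|^2\lesssim\frac KL\int m_\ell|v|^2\lesssim\sqrt{K/\ell}\;D .
\]
Since $|\psi_\ell|\lesssim m_\ell$, the Cauchy--Schwarz inequality and~\eqref{EqCap} yield $|(\Lambda_\ell v,\psi_\ell h)|^2\lessapprox(A+b)D$. Summing over the $O(1/\eps)$ short scales finishes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{ThMain}]
We check~\eqref{EqS} and~\eqref{EqW} for the three kinds of propagating classes.

\emph{Almost normal waves: $Y=\sqrt K$.} Here $A\asymp K$ and $\eta\asymp b$. By~\eqref{EqProp}, \eqref{EqgD} and $V\ge b$, we have $\|\Pi u\|^2\lesssim D/b+\|f\|^2/K^2$. This gives both estimates.

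\emph{Oblique waves: $Y>\sqrt K$ and $A>\sqrt K$.} Here $\delta\gtrsim1$, so by~\eqref{EqV} the multiplier $\Pi$ is bounded on $L^2(V^{\pm1}dx)$. Thus
\[
\int V|\Pi v|^2+\int|\Pi g|^2/V\lesssim D,\qquad\int|\Pi g|\,|\Pi v|\lesssim D .
\]
We apply Lemma~\ref{LemFlux} to the set $\cC$ of centres of the panels of scale $\ell_\nu$. On $S$ we have $V\asymp K/\ell_\nu$, and so $\|1_S\Pi v\|^2+A^{-2}\|1_S\Pi g\|^2\lessapprox D/A$.

Take first $r=b\ell_\nu$. Then $Z'\subset Z$ by~\eqref{EqCover}, and $r/Y\lessapprox1/\eta$ and $b/A\lesssim1/\eta$. After absorbing $\|w\|$ on the left we get~\eqref{EqS}. Take next $r=CM^4b^2\ell_\nu$. Then $Z'=\emptyset$, and we get~\eqref{EqW}.

\emph{Grazing waves: $A\le\sqrt K=b^2$.} Here $Y\asymp K$ and $\eta\asymp A/b$. We apply Lemma~\ref{LemFlux} with $\cC=\cC_{\ell_\nu}$ and $r=M\ell_\nu$. Then $Z'=\emptyset$ and $r/Y\lessapprox1/A$. By~\eqref{EqProp}, $\int|\Pi g|\,|\Pi v|\lesssim(A\|w\|+\|f\|)\|v\|$. Since $\|v\|^2\le D/b$, we obtain
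\[
\|\Pi u\|^2\lessapprox\frac Db+\frac{\|1_S\Pi g\|^2+\|f\|^2}{A^2}.
\]
For $1\le A\le b^2$ we have
\[
\frac1b+\frac{b+A}{A^2}\lesssim\frac bA,\qquad\frac1b+\frac{b+A^2}{A^2}\lesssim\frac{b^2}A .
\]
So the two estimates of Lemma~\ref{LemGraz} give~\eqref{EqS} and~\eqref{EqW} respectively.

Proposition~\ref{PropTotal} and~\eqref{EqTheta} now give $\hat J(\theta V/K)\lessapprox K^{1/4}+1/\beta$. By~\eqref{EqRelax}, this completes the proof of Theorem~\ref{ThMain}.
\end{proof}

\section{Optimization in the square}\label{SecSquare}

The computations of~\cite{MMR} take place in the unit square, which leaves no room for the construction of Subsection~\ref{SubDesign}. For our cost, partial coverage still gains a power of $K$ there.

\begin{theorem}\label{ThSquare}
Let $W=1$, $c_\alpha\ge1$, $\beta\in\,]0,1[$ and $\eps>0$. There are $c,C,K_0>0$, depending only on $c_\alpha,\beta,\eps$, such that for $K\ge K_0$ and $\alpha$ satisfying~\eqref{EqAlpha},
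\[
\inf_{\chi\in U_{ad}(\beta)}\hat J(\chi)\le CK^{\frac{1+\beta}2+\eps},\qquad\hat J(1)\ge cK .
\]
\end{theorem}
\begin{proof}
The second inequality is Proposition~\ref{PropConst}. For the first one, constants may depend on $\beta$. Fix a smooth even function $\rho:\R/2\Z\to[\frac12,1]$, equal to $1$ on $[-\beta,\beta]$, with mean $\bar\rho\le\frac{1+\beta}2+\eps$. Put $V=K^\rho$, $b=K^{\bar\rho}\ge\sqrt K$ and $Z=\emptyset$. There is $\theta\in[\beta,1]$ with $\theta V/K\in U^*_{ad}(\beta)$.

Write $\bar\rho-\rho=2\Re H$, where $H$ is smooth and has only positive frequencies. The outer function $\Phi=K^H$ satisfies
\[
\Phi=1+\sum_{j\ge1}\Phi_je^{i\pi jx},\qquad|\Phi|^2=b/V,\qquad|\Phi'|\lesssim|\Phi|\log K .
\]
Let $u$ be admissible, and let $\xi\in\pi\Z$ satisfy $|\xi-\sqrt\lambda|\le1$. The frequencies $\xi+\pi j$ with $j\ge1$ have $t\le-1$ and $\Lambda(t)\lesssim j\sqrt K$. We pair $g$ with $e^{i\xi x}\Phi$ and apply Lemma~\ref{LemODE}(iii) to these frequencies. Using~\eqref{EqgD} and $V\ge\sqrt K$, we get
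\[
|g_\xi|\lesssim\int|g|\,|\Phi|+\sqrt K\,\|\Phi'\|\,\|v\|+\|\Phi\|\,\|f\|\lessapprox\sqrt b\,\big(\sqrt D+\|f\|\big).
\]
By symmetry the same holds if $|\xi+\sqrt\lambda|\le1$. There are at most two such values of $\xi$. All other values have $\kappa\gtrsim\sqrt K$, and for a class containing them $\|g\|^2\le KD\lesssim bAD$.

So every propagating class satisfies $\|\Pi g\|^2\lessapprox bAD+b\|f\|^2$. Also $\|v\|^2\le D/\sqrt K\lesssim bD/A$. By~\eqref{EqProp},
\[
\|\Pi u\|^2\lessapprox\frac{bD}A+\frac{b\|f\|^2}{A^2}.
\]
Since $\eta\lesssim A/b$, this implies~\eqref{EqS} and~\eqref{EqW}. Proposition~\ref{PropTotal} and~\eqref{EqRelax} conclude the proof.
\end{proof}

For $\beta=1/2$, the fraction used in~\cite{MMR}, the energy is thus divided by at least $K^{1/4-o(1)}$ in the square, and by at least $K^{3/4-o(1)}$ in the long duct.

\begin{remark}
The characteristic functions in both theorems are obtained from graded profiles through~\eqref{EqRelax}, with no constraint on the size of the patches. We do not know whether the factor $K^\eps$ in Theorem~\ref{ThMain} can be removed. We also do not know the optimal exponent in the square, since Proposition~\ref{PropCausal} needs a duct longer than the distance over which it follows the grazing wave.
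\end{remark}

\end{document}
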